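# How Many Tokens Can Frozen Centers Hold in Causal Attention?

Claude

*Autonomous unpublished manuscript*

## Abstract

Karagodin, Polyanskiy and Rigollet (2024) study meta-stable clusters of causal self-attention by freezing a set of well-separated tokens. They prove that the other tokens settle next to these centers, provided there are not too many of them. We determine how far this result can be extended. For an inverse temperature $\beta$ and an angle $\Delta$ with $\beta\Delta^2$ large, let $T=e^{\beta(1-\cos\Delta)}/(\beta\sin^2\Delta)$. On the circle, with smallest gap $\Delta$ between centers, clustering to the centers holds up to $(1+o(1))e^{-\gamma}T$ tokens, where $\gamma$ is Euler's constant. Just above this number, a stable cluster can sit anywhere in the bulk of the gap. A second threshold is doubly exponential. In every dimension, if the centers lie in a cap of diameter $\Delta<\pi$, then all tokens beyond position $\exp((\frac12+o(1))T)$ converge to exactly the same point, and the constant $\frac12$ is optimal. For generic centers on the circle and large $\beta$, such a collapse is forced if and only if the centers lie in a half-circle.

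## 1 Introduction

In the model of Geshkovski et al. (2023), the tokens of a transformer are particles on a sphere and depth is time. Karagodin, Polyanskiy and Rigollet (2024), cited below as [KPR], added a causal mask to this model. They proved that with an identity value matrix all tokens eventually join the first one. Before that, they observed a long period with several clusters, organized around early isolated tokens that they call Rényi centers.

To explain these clusters, [KPR, Theorem 5.1] freezes the centers, which also gives a model of cross-attention. On the circle, every other token then almost surely ends next to a center. The theorem bounds the number of tokens in terms of the separation of the centers. Since the aim is a theory of long contexts, one would like to remove this bound.

We show that the bound cannot be removed, find its optimal value, and describe what happens beyond it.

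**Our contributions.** The answers depend on a single quantity,
$$
T=T(\beta,\Delta)=\frac{e^{\beta(1-\cos\Delta)}}{\beta\sin^2\Delta}. \tag{1}
$$
At the separation $\Delta=c\beta^{-1/2}$ used in [KPR], with $c^4\ll\beta$, we have $T\sim e^{c^2/2}/c^2$.

Theorem 1 shows that almost sure clustering to the centers has a sharp threshold at $e^{-\gamma}T$ tokens. Below it, tokens end closer to the centers than was previously known. Above it, we construct stable equilibria in which all later tokens sit, for example, halfway between two centers.

Theorem 2 gives an obstruction that applies to almost every initialization and in every dimension. Centers in an open hemisphere cannot keep late tokens apart: after a bounded position, all tokens have the same limit. In the worst case the logarithm of this position is asymptotic to $T/2$. Theorem 3 shows that on the circle the hemisphere condition cannot be weakened. Table 1 summarizes the results.

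*Table 1: Final configurations as the number of tokens $n$ grows, for centers of bounded total weight.*

| Tokens | Centers | Final configuration | Result |
|---|---|---|---|
| $n\le(1-\delta)e^{-\gamma}T$ | circle, smallest gap $\Delta$ | every token is next to a center | Theorem 1(i) |
| $n\ge(1+\delta)e^{-\gamma}T$ | the same, unit weights | a stable cluster can lie deep inside the gap | Theorem 1(ii) |
| $\log n\le(1-\delta)T/2$ | two, at angle $\Delta$ | two evenly mixed clusters persist | Proposition 1 |
| $\log n\ge(1+\delta)T/2$ | cap of diameter $\Delta$, any $d$ | late tokens coincide | Theorem 2 |
| any $n$ | circle, not in a half-circle | three clusters can persist | Theorem 3 |

**Related work.** Meta-stability without a mask was studied by Geshkovski et al. (2024). The conjectures of [KPR] on general value matrices were taken up by Nguyen et al. (2026) and Yi (2026). Here the value matrix is always the identity.

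The closest work after [KPR] is Yellin Bergovoy et al. (2026). They find the exact stability threshold for two antipodal frozen tokens, with and without the mask. For a non-antipodal pair they identify a saddle-node bifurcation and, under the mask, compute thresholds for particular orderings of the tokens. The same bifurcation is the starting point of our construction. Our thresholds hold over all orderings, and the first saddle-node turns out not to be the threshold for clustering.

The contraction rate in Lemma 2 is one minus the classical coefficient of Birkhoff (1957) and Hopf (1963). We show that it governs a recursion with unbounded memory, on a logarithmic time scale. Our convergence proof for $d>2$ uses a transcendence theorem of Ax (1971) to isolate critical points. This idea comes from recent work on Gaussian mixtures: see Okuno (2026), who credits it to Wang, and Améndola and Rodriguez (2026).

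## 2 Causal attention with frozen tokens

We take $Q=K=V=I_d$ and $\beta>0$. Fix distinct *centers* $\theta_1,\dots,\theta_m\in\mathbb S^{d-1}$ with weights $a_j\ge1$ and total weight $A$. The *tokens* $x_1,\dots,x_n$ have weight one. A *particle* is a center or a token. Define
$$
F_k(x)=\sum_{j=1}^m a_je^{\beta(\langle x,\theta_j\rangle-1)}+\sum_{j=1}^k e^{\beta(\langle x,x_j\rangle-1)} .
$$
Let $\mathbf P_x$ be the projection onto $x^\perp$ and let $Z_k=F_k(x_k)$. The dynamics are
$$
\dot x_k=\frac1{Z_k}\mathbf P_{x_k}\Big(\sum_{j=1}^k e^{\beta(\langle x_k,x_j\rangle-1)}x_j+\sum_{j=1}^m a_je^{\beta(\langle x_k,\theta_j\rangle-1)}\theta_j\Big)=\frac{\nabla F_{k-1}(x_k)}{\beta Z_k}. \tag{FCSA}
$$
For $d=2$ this is the system of [KPR, Theorem 5.1]. As observed there, each token climbs a potential created by its predecessors.

We call a finite or infinite configuration $(x_k)$

- *admissible* if every $x_k$ is a critical point of $F_{k-1}$ with negative semidefinite Hessian;
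- *stable* if every $x_k$ is a local maximum of $F_{k-1}$.

A local maximum remains one when a token is placed on it. Hence a stable configuration can be prolonged by repeating its last token. The next lemma, proved in Section A.2, connects these notions to the dynamics.

**Lemma 1.** *Assume that $d=2$, or that the centers lie in an open hemisphere.*

1. *For almost every initial condition, (FCSA) converges to an admissible configuration.*
2. *Every finite stable configuration is an asymptotically stable equilibrium.*
3. *In the hemisphere case, each token $x_k$ of an admissible configuration is a positive multiple of $\sum_y w_ye^{\beta(\langle x_k,y\rangle-1)}y$. Here $y$ runs over the centers and the earlier tokens, and $w_y$ is the weight of $y$.*

Throughout, we fix $\Delta_0<\pi$, take $0<\Delta\le\Delta_0$, and write
$$
c=\sqrt\beta\,\Delta,\qquad \lambda=\sqrt\beta\sin\Delta,\qquad h(x)=e^{\beta(\cos x-1)}\sin x .
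$$
Except in Theorem 3 and its proof, asymptotic notation refers to $c\to\infty$, uniformly in $\Delta$. This covers both a fixed angle with $\beta\to\infty$ and the scale $\Delta=c\beta^{-1/2}$ with $c$ a large constant. Note that $\lambda\asymp c$ and that $T$ exceeds every power of $c$.

## 3 Clustering to frozen tokens

In this section $d=2$ and points are identified with angles. The theorem of [KPR] places every token within $\varepsilon\beta^{-1/2}$ of a center. Its hypotheses require
$$
n+A<\frac{h(\varepsilon\beta^{-1/2})}{h(\Delta-(1+2\varepsilon)\beta^{-1/2})}.
$$
For fixed $\varepsilon\le1$, the right side is $Te^{-(1+2\varepsilon+o(1))\lambda}$. We enlarge this range by a factor exponential in $c$, and show that no further constant factor can be gained.

**Theorem 1 (Sharp threshold).** *Let $d=2$, and let $\Delta$ be the smallest distance between two centers. For every $\delta\in(0,\frac12)$ there is $C=C(\delta)$ such that the following hold for all sufficiently large $c$.*

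*(i) Suppose that $n+A\le(1-\delta)e^{-\gamma}T$. Then for almost every initial condition, each token converges to a point within $C/(\beta\sin\Delta)$ of a center.*

*(ii) Suppose that all weights equal one, $\theta_1=0$ and $\theta_2=\Delta$. For every $z\in[\delta\Delta,(1-\delta)\Delta]$ there is an infinite stable configuration in which all tokens of index at least $(1+\delta)e^{-\gamma}T$ occupy one point within $c^{-5}\beta^{-1/2}$ of $z$.*

By Lemma 1, every truncation of the configuration in (ii) attracts an open set. So for every $n\ge(1+\delta)e^{-\gamma}T$, clustering to the centers fails with positive probability under uniform initialization. For a suitable absolutely continuous initialization it fails with probability one.

The proof is in Section B. The following heuristic explains the constant. Measure displacement from $\theta_1$ in units of $1/(\beta\sin\Delta)$. Suppose that $p$ particles with mean $\bar t$ sit near $\theta_1$, and $q$ particles sit near $\theta_2$. The force at $t$ is approximately proportional to
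$$
\frac qT\,e^t-p\,(t-\bar t).
$$
As $q$ grows, the stable zero moves to the right, until it disappears in a saddle-node at $t=\bar t+1$. For $p=1$ this happens at $q=T/e$.

A token placed on the zero just before it disappears keeps it alive. If we do this repeatedly, the $p$-th such token lands at the harmonic number
$$
\eta_p=1+\tfrac12+\dots+\tfrac1p,
$$
at the moment when $q=pe^{-\eta_p}T$. The positions $\eta_p$ diverge, while the required mass converges to $e^{-\gamma}T$. This much mass therefore drags the cluster across the gap.

## 4 Collapse along the context

### 4.1 Centers in a hemisphere

The example in Theorem 1(ii) uses clusters of very different sizes. Balanced clusters stay at their centers for far longer contexts.

**Proposition 1.** *Let $d=2$, with two centers of weight one at distance $\Delta$. Fix $\delta\in(0,1)$ and a sequence of labels $s_k\in\{1,2\}$ in which each label has asymptotic frequency $\frac12$. There are constants $v_1,C>0$, depending only on $\delta$, such that the following holds for all sufficiently large $c$ and all $n$ with $\log n\le(1-\delta)T/2$.*

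*If each $x_k$ starts on the short arc between the centers, within $v_1/(\beta\sin\Delta)$ of $\theta_{s_k}$, then it stays within $C/(\beta\sin\Delta)$ of $\theta_{s_k}$ for all time. There is also a stable configuration satisfying the latter bounds.*

This applies to alternating labels, and to almost every sequence of fair coin tosses. Our second main result says that no choice of centers, ordering or dimension does better.

Consider all families of centers of total weight at most $A$ in a closed cap of angular radius $\Delta/2$. Let $n_*=n_*(d,\beta,\Delta,A)$ be the least integer such that every admissible configuration of every such family satisfies $x_k=x_{n_*}$ for all $k\ge n_*$.

**Theorem 2 (Collapse of late tokens).** *For all $d\ge2$, $\beta>0$, $\Delta<\pi$ and $A\ge2$, the number $n_*$ is finite. In particular, for every $n$ and almost every initial condition, all tokens of index at least $n_*$ converge to the same point.*

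*If $c\to\infty$ and $\log A=o(T)$, then uniformly in $d$,*
$$
\log n_*=\Big(\frac12+o(1)\Big)\frac{e^{\beta(1-\cos\Delta)}}{\beta\sin^2\Delta}.
$$
*The lower bound is attained by stable configurations with two centers.*

By Theorem 1(ii), the common limit need not be near any center.

The upper bound rests on a statement about sequences in which each term is an average of all earlier terms. Put
$$
\Gamma(\kappa)=\frac{2\kappa}{1+\kappa}.
$$

**Lemma 2 (Contraction).** *For $j>-m$, let $y_j$ be points of a Euclidean space, let $b_j>0$, and let $\kappa_j\in(0,1]$ be nondecreasing in $j$. Write $B_k=\sum_{j\le k}b_j$. Suppose that for every $k\ge1$,*
$$
y_k=\frac{\sum_{j<k}w_{kj}b_jy_j}{\sum_{j<k}w_{kj}b_j}\qquad\text{with }\ \kappa_j\le w_{kj}\le1 .
$$
*Then for any $0=n_0<n_1<\dots<n_p$,*
$$
\operatorname{diam}\{y_k:k>n_p\}\le\operatorname{diam}\{y_j:j\le0\}\ \prod_{i=0}^{p-1}\Big(\frac{\sqrt2\,B_{n_i}}{B_{n_{i+1}}}\Big)^{\Gamma(\kappa_{n_i+1})}.
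$$

The lemma shows that the logarithm of the position plays the role of depth. Let $\kappa(g)=e^{\beta(\cos g-1)}$. Under *unmasked* attention, the angle $g$ between two free tokens satisfies
$$
\dot g=-\Gamma(\kappa(g))\sin g. \tag{2}
$$
Our proof shows that, up to lower-order delays, the diameter of the tokens after position $n$ shrinks at least as fast as the solution of (2) at time $\log n$. The solution started at $\Delta$ needs time $(\frac12+o(1))T$ to reach the scale $\beta^{-1/2}$. The proofs are in Sections C.1 to C.3.

### 4.2 Centers that surround the origin

Without the hemisphere condition, the forces between clusters can cancel. On the circle this can always be arranged.

**Theorem 3 (Dichotomy).** *Let $d=2$. Fix the centers and their weights, with no two centers antipodal.*

*(i) If the centers lie in an open half-circle, then for every $\beta>0$ every infinite admissible configuration is eventually constant.*

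*(ii) Otherwise, for all sufficiently large $\beta$, there is an infinite stable configuration with every token within $\beta^{-2}$ of one of three centers. Each of the three receives a set of tokens of positive lower density.*

Part (i) is contained in Theorem 2. In case (ii), three of the centers form an acute triangle. We feed each vertex at a rate equal to the force along the opposite side, which cancels the drift. Acuteness ensures that the lightest cluster still creates a local maximum. The proof is in Section C.4.

## 5 Limitations

Theorems 1 and 3 are proved only on the circle. Theorem 1(i) locates the limit but does not assert that it is asymptotically stable. Theorem 1(ii) gives no lower bound on the size of the basin, so for uniform initialization the threshold for clustering *with high probability* remains open. In Theorem 3 the centers are fixed as $\beta$ grows.

All results concern frozen centers, and we give no convergence times. They therefore delimit the frozen-center approach to meta-stability, without describing the meta-stable states of the unfrozen system. The model has tied weights, one head and no MLP layer.

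## References

Améndola, C. and Rodriguez, J. I. (2026). A ridgeline correspondence criterion: the number of modes of a Gaussian mixture is finite. arXiv:2608.28558.

Ax, J. (1971). On Schanuel's conjectures. *Annals of Mathematics*, 93:252–268.

Birkhoff, G. (1957). Extensions of Jentzsch's theorem. *Transactions of the AMS*, 85:219–227.

Geshkovski, B., Koubbi, H., Polyanskiy, Y., and Rigollet, P. (2024). Dynamic metastability in the self-attention model. arXiv:2410.06833.

Geshkovski, B., Letrouit, C., Polyanskiy, Y., and Rigollet, P. (2023). A mathematical perspective on Transformers. arXiv:2312.10794.

Hopf, E. (1963). An inequality for positive linear integral operators. *Journal of Mathematics and Mechanics*, 12:683–692.

[KPR] Karagodin, N., Polyanskiy, Y., and Rigollet, P. (2024). Clustering in causal attention masking. arXiv:2411.04990.

Łojasiewicz, S. (1965). *Ensembles semi-analytiques*. IHÉS notes.

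Newey, W. K. and Powell, J. L. (1987). Asymmetric least squares estimation and testing. *Econometrica*, 55:819–847.

Nguyen, T. T., Pham, D.-T., Do, H.-S., Nguyen, T. M., and Vo, T. N. (2026). Two-clustering regime of token dynamics in causal attention. arXiv:2611.18088.

Okuno, A. (2026). Unconditional finiteness of the number of critical points of Gaussian mixture densities. arXiv:2608.30334.

Shub, M. (1987). *Global Stability of Dynamical Systems*. Springer.

Yellin Bergovoy, R., David, Y., and Gower, D. (2026). Rate, class, and a pinned token: an exact stability threshold in the attention flow. arXiv:2612.46267.

Yi, J. (2026). Attention can hold tokens apart: stable clusters beyond the value spectrum in causal self-attention. arXiv:2611.39030.

## A Supplementary material

### A.1 Interaction potential

We rescale angles by $\sqrt\beta$ and set $H(u)=\sqrt\beta\,h(u/\sqrt\beta)$. Then $T=1/(\lambda H(c))$.

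**Lemma 3.** *The following hold for large $c$.*

*(a) $H$ is odd. On $(0,\pi\sqrt\beta)$ it is positive, and it first increases and then decreases, with $H'<0$ on $[1,\pi\sqrt\beta]$. For fixed $u$, $H(u)\to ue^{-u^2/2}$. For all $u$,*
$$
\max(-1,1-2u^2)\le H'(u)\le1,\qquad |H''(u)|\le(u^2+4)|H(u)|.
$$

*(b) Uniformly for $|v|\le10$,*
$$
-\frac{H'(c-v)}{H(c-v)}=(1+o(1))\lambda,\qquad \lambda H(c-v)=T^{-1}e^{(1+o(1))\lambda v}.
$$

*(c) Fix $\varepsilon>0$. On $[\varepsilon c,c+10]$ we have $-H'\asymp cH$ and $H''\asymp c^2H$. On $[\varepsilon c,\pi\sqrt\beta]$ we have $|H|+|H'|+|H''|\le e^{-u^2/10}$.*

*Proof.* Note that $\beta\ge c^2/\pi^2\to\infty$. Let $s=\sqrt\beta\sin(u/\sqrt\beta)$ and $t=\beta(1-\cos(u/\sqrt\beta))$. Then
$$
H=se^{-t},\qquad H'=(s'-s^2)e^{-t},\qquad H''=(s^2-3s'-\beta^{-1})H .
$$
The function $s'-s^2$ decreases on $[0,\pi\sqrt\beta/2]$ and is negative on $[\pi\sqrt\beta/2,\pi\sqrt\beta]$. At $u=1$ it equals $-1/(6\beta)+O(\beta^{-2})$. Also $s^2\le2t\le u^2$ and $1-t\le s'\le1$, so $(1-3t)e^{-t}\le H'\le1$. This gives (a).

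For (b), use $-H'/H=s-s'/s$ and $|s(c-v)-\lambda|\le|v|$, and integrate. For (c), note that $s\asymp u$ on $[0,c+10]$ because $\Delta\le\Delta_0$, and that $t\ge2u^2/\pi^2$ on $[0,\pi\sqrt\beta]$. ∎

### A.2 Proof of Lemma 1

For finitely many particles $y$ with weights $w_y$, put
$$
E_y(x)=e^{\beta(\langle x,y\rangle-1)},\qquad F=\sum_y w_yE_y,\qquad S=\sum_y w_yE_y\,y .
$$
Then $\nabla F=\beta\mathbf P_xS$. For a unit tangent vector $v$,
$$
\operatorname{Hess}F(v,v)=\beta\sum_yw_yE_y(x)\big(\beta\langle v,y\rangle^2-\langle x,y\rangle\big). \tag{3}
$$
If the particles lie in an open hemisphere, then $S\ne0$, and critical points satisfy $x=\pm S/|S|$. With the minus sign, (3) is positive. Part 3 follows by induction on $k$. In particular, admissible tokens lie in every cap of radius less than $\pi/2$ that contains the centers.

*Finitely many critical points.* For $d=2$, the function $F$ is analytic. It is nonconstant, because all Fourier coefficients of $e^{\beta\cos x}$ are nonzero and an atomic measure is not uniform. So it has finitely many critical points.

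For particles in an open hemisphere we use two published results.

- *Curve selection* (Łojasiewicz, 1965): a non-isolated point of a real-analytic set is the starting point of a nonconstant analytic curve in that set.
- *Ax's theorem* (Ax, 1971): if $u_1,\dots,u_r\in t\,\mathbb C[[t]]$, $r\ge1$, are linearly independent over $\mathbb Q$, then $\mathbb C(u_1,\dots,u_r,e^{u_1},\dots,e^{u_r})$ has transcendence degree at least $r+1$ over $\mathbb C$.

Suppose that $x(t)$ is a nonconstant analytic curve of critical points. Among the functions $\beta\langle x(t)-x(0),y\rangle$, choose a basis $u_1,\dots,u_r$ of their $\mathbb Q$-span. Every $E_y(x(t))$ is algebraic over $\mathbb C(e^{u_1},\dots,e^{u_r})$. Since $x=\pm S/|S|$, so are the coordinates of $x(t)$, and hence so are the $u_i$. Ax's theorem forces $r=0$. Then $S$ is constant along the curve, and so is $x$, a contradiction. Thus the critical points are isolated, and there are finitely many by compactness.

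In both cases, it follows that there are finitely many admissible configurations of each length.

*Convergence.* Suppose that the first $k-1$ tokens converge to an admissible configuration, and let $F$ be the limit of $F_{k-1}$. As $t\to\infty$,
$$
\dot x_k=\frac{\nabla F(x_k)}{\beta(1+F(x_k))}+o(1).
$$
At late times, $F(x_k(t))$ can cross a given regular value of $F$ only upwards. Regular values are dense, so $F(x_k(t))$ converges. Each late passage close to a given non-critical point raises $F$ by a fixed amount, so every limit point of $x_k(t)$ is critical. The limit set is connected and finite. Hence $x_k(t)$ converges to a critical point of $F$.

*Part 1.* The Jacobian of the first $k$ equations at this limit is block triangular, with last diagonal block $\operatorname{Hess}F/(\beta Z_k)$. If the limit is not admissible, the Jacobian has a positive eigenvalue. The initial conditions that converge to such an equilibrium form a null set, by the center-stable manifold theorem (Shub, 1987, Theorem III.7), used as in [KPR]. There are finitely many possible limits. Part 1 follows by induction on $k$.

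*Part 2.* Let $(x_j^*)$ be stable, and assume that its first $k-1$ tokens form an asymptotically stable equilibrium. The local maximum $x_k^*$ of $F$ is an isolated critical point, so it is strict. Hence the component $U$ of $\{F>F(x_k^*)-\varepsilon\}$ containing $x_k^*$ shrinks to $x_k^*$ as $\varepsilon\to0$.

For small $\varepsilon$, the set $\overline U$ contains no other critical point, and $\nabla F$ points strictly inwards on $\partial U$. If the earlier tokens start close enough to their equilibrium, the velocity of $x_k$ points inwards on $\partial U$ at all times. Then $x_k$ stays in $U$ if it starts there, and it converges to $x_k^*$. ∎

## B Clustering to frozen tokens

In this section all angles are multiplied by $\sqrt\beta$, so the smallest gap between centers is $c$. The particles preceding a new token exert the force
$$
G(x)=F'(x)=\sum_yw_yH(y-x).
$$
The new token is admissible when $G(x)=0$ and $G'(x)\le0$. With $\eta_0=0$, the harmonic numbers satisfy
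$$
\sum_{j=0}^{i-1}\eta_j=i(\eta_i-1),\qquad ie^{-\eta_i}<e^{-\gamma},\qquad \lim_{i\to\infty}ie^{-\eta_i}=e^{-\gamma}. \tag{4}
$$

### B.1 Proof of Theorem 1(i)

Let $N=n+A$. Choose $J$ with $Je^{-\eta_J}>(1-\delta/2)e^{-\gamma}$, and put $C=\eta_J+1$ and $M_0=e^{2C}$. The *cluster* of a center consists of the center and the tokens within distance $2$ of it. Its *mass* is its total weight.

By Lemma 1 it suffices to consider an admissible configuration. We prove by induction on the index that each token has the following properties.

- (P1) It lies within $C/\lambda$ of a center.
- (P2) If its cluster had mass at most $M_0$ before it arrived, it lies within $\eta_J/\lambda$ of the center.

All error terms below are uniform in the index.

*Step 1: a new token is close to the mean of its cluster.* Let $x$ be the new token. As in [KPR], the condition $G'(x)\le0$ forces some earlier particle to lie within distance $1$ of $x$. So $x$ is within $2$ of a center. We put this center at $0$ and reflect so that $x\ge0$. Let $M$ and $\bar y$ be the mass and the weighted mean of its cluster before $x$ arrives.

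Let $P$ be the sum of the positive terms of $G(x)$ that come from other clusters. Particles of other clusters are at distance at least $c-3$ from $x$, so each contributes positively to $G'(x)$. Those at distance more than $c+1$ contribute at most $NH(c+1)=o(1/\lambda)$ to $P$. Lemma 3(b) applies to the rest. Since $H'\le1$, the conditions $G(x)=0$ and $G'(x)\le0$ give
$$
\sum_{y\in\text{cluster}}w_yH(x-y)\le P,\qquad \lambda P\le(1+o(1))M. \tag{5}
$$
If $\lambda x\ge C+2$, then each $x-y$ in the sum lies in $[2/\lambda,3]$. On this interval $\lambda H\ge2-o(1)$, which contradicts (5). Hence $x=O(1/\lambda)$, and $H(x-y)=x-y+O(\lambda^{-3})$. Now (5) yields
$$
\lambda(x-\bar y)\le1+o(1). \tag{6}
$$
The same argument applied to each earlier token when it arrived. Since the center has weight at least one, (4) and (6) show by induction on $i$ that the $i$-th token $y_i$ of the cluster satisfies
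$$
\lambda|y_i|\le\eta_i+o(1)\qquad(i\le J). \tag{7}
$$
This includes $x$, if it is among the first $J$ tokens of the cluster.

*Step 2: the cost of passing a level.* Let $\chi\in\{\eta_J,C\}$. Suppose that $\lambda y\le\chi<\lambda x$ for all earlier members $y$ of the cluster.

There is at most one center $\theta'$ in $[c,c+2]$. If there is one, let $\xi/\lambda$ be the distance from $\theta'$ to the leftmost member of its cluster. Otherwise let $\xi=0$. By (P1), $0\le\xi\le C$.

Every particle counted in $P$ is at distance at least $c-x-\xi/\lambda$ from $x$. Each $x-y$ in (5) is now positive, with $H(x-y)=(1+o(1))(x-y)$. So (5) and Lemma 3(b) give
$$
M\lambda(x-\bar y)\,e^{-\lambda x}\le(1+o(1))\,e^{\xi}N/T .
$$
The function $te^{-t}$ increases on $[0,1]$ and has its maximum at $1$. By (6) we may therefore replace $\lambda x$ by $\chi$ on the left, at the cost of a factor $1+o(1)$:
$$
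e^{-\chi}\sum_{y\in\text{cluster}}w_y(\chi-\lambda y)\le(1+o(1))\,e^{\xi}N/T. \tag{8}
$$
All terms of this sum are nonnegative.

*Step 3: heavy clusters.* Suppose that $M>M_0$ and $\lambda x>C$. Take $\chi=C$. By (P2), members of total weight at least $M_0$ satisfy $\chi-\lambda y\ge1$. So the left side of (8) is at least $e^{-C}M_0=e^C$. The right side is at most $(1+o(1))e^{C-\gamma}$, a contradiction.

*Step 4: light clusters.* Suppose that $M\le M_0$ and $\lambda x>\eta_J$. By (P2) we may take $\chi=\eta_J$.

We first show that $\xi=o(1)$. If $\xi>0$, consider the leftmost token of the cluster of $\theta'$ at the time it arrived. Its own cluster pulled it to the right with force at least $H(\xi/\lambda)$. Any pull to the left came from the cluster of $0$, or from particles at distance at least $2c-1$. Hence
$$
H(\xi/\lambda)\le M_0H(c-1)+NH(c+1)=o(1/\lambda),
$$
and $\xi=o(1)$.

By (7), $x$ is not among the first $J-1$ tokens of its cluster. Keep only the center and these $J-1$ tokens in (8). By (4) and (7), the left side is at least
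$$
e^{-\eta_J}\sum_{i=0}^{J-1}(\eta_J-\eta_i)-o(1)=Je^{-\eta_J}-o(1).
$$
The right side is at most $(1-\delta)e^{-\gamma}+o(1)$. This contradicts the choice of $J$.

Thus (P1) and (P2) hold for $x$. In the original units, $C/\lambda$ becomes $C/(\beta\sin\Delta)$. ∎

### B.2 Proof of Theorem 1(ii)

The two centers are at $0$ and $c$, and the target is $z\in[\delta c,(1-\delta)c]$. We add tokens one at a time, always at a local maximum. At each moment there are

- $p$ *left* particles $0=y_0\le y_1\le\dots\le y_{p-1}\le(1-\delta/2)c$, and
- $q$ *right* particles $r_0=c,r_1,\dots,r_{q-1}$ in $[c-c^{-2},c+c^{-2}]$.

Write $G=R-L+G_0$, where
$$
R(x)=\sum_jH(r_j-x),\qquad L(x)=\sum_jH(x-y_j),
$$
and $G_0$ is the force of the remaining centers. These centers are $c$-separated, so by Lemma 3(c), $G_0$ and its first two derivatives are $O(e^{-c^2/20})$ on $[-1,c+1]$.

Put $W(x)=H(c-x)$. On $[0,(1-\delta/2)c]$, Lemma 3(c) gives
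$$
H(r_j-x)=(1+o(1))W(x),\qquad W'\asymp cW,\qquad R'\asymp cR,\qquad R''\asymp c^2R. \tag{9}
$$

*Step 1: the right cluster.* Before any token is added, $G(c-c^{-2}/2)>0>G(c+c^{-2}/2)$. We place tokens at a local maximum between these points until $q=\lceil T/10\rceil$.

From then on, the right particles pull inwards at $c\pm c^{-2}$ with force at least $T/(30c^2)$. As long as $p\le T$, all other particles together exert a force $o(T/c^2)$ there. So there is always a local maximum at which another right token can be placed.

*Step 2: the rule.* After Step 1, uniformly for $t\in[0,\frac12]$,
$$
\lambda G(t/\lambda)=e^t/10-t+o(1),\qquad G'(t/\lambda)=e^t/10-1+o(1).
$$
So $G$ has a zero $\ell\in(0,1/(2\lambda))$ with $-G'(\ell)\in[\frac12,1]$. We follow this zero, which will only move to the right. Put
$$
\sigma=-G'(\ell),\qquad \rho=R(\ell)=(1+o(1))\,qW(\ell)\ge\frac1{11c}.
$$
While $\ell<z$, we apply the following rule.

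- **Left step.** If $\sigma<\rho/c^2$, place a token at $\ell$. This leaves $\ell$ and $\rho$ unchanged and increases $p$ and $\sigma$ by one.
- **Right step.** Otherwise, add a right token.

We show that the following bounds, which hold initially, persist:
$$
0<\sigma\le1+\rho/c^2,\qquad p\le c^2\rho,\qquad q\le T. \tag{10}
$$
Under (10), $\ell$ is a local maximum and $p=O(c^2TW(\ell))=o(T)$. So both steps are allowed. Only finitely many left steps can occur in a row.

*Step 3: the effect of a right step.* Assume (10) and $\sigma\ge\rho/c^2$. Let $I=[\ell,\ell+c^{-5}]$. On $I$ we have $R=(1+o(1))\rho$. We also have $L=(1+o(1))\rho$ there, because $L(\ell)=\rho+G_0(\ell)$ and $|L'|\le p\le c^2\rho$.

All terms of $L$ are nonnegative on $I$. For any fixed $\varepsilon>0$, split them according to whether $x-y_j\le\varepsilon c$. Lemma 3(a) and (c) give
$$
|L''|\le(\varepsilon^2c^2+4)L+pe^{-\varepsilon^2c^2/10}.
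$$
Hence $L''=o(c^2\rho)$. By (9), $G''$ is positive and of order $c^2\rho$ on $I$.

The new token $r$ adds $f(x)=H(r-x)$ to $G$. On $I$ we have $f=(1+o(1))W(\ell)=(1+o(1))\rho/q$ and $0<f'=O(cf)$. Therefore
$$
(G+f)'=-\sigma+O(c^{-3}\rho)+O(c\rho/q)=-(1+o(1))\sigma\quad\text{on }I.
$$
Since $f(\ell)/\sigma=O(c^2/T)=o(c^{-5})$, the new force has a zero $\ell_+\in I$, with
$$
\ell_+-\ell=(1+o(1))\,W(\ell)/\sigma. \tag{11}
$$
The new value $\sigma_+$ is positive. Moreover,
$$
\sigma-\sigma_+=G'(\ell_+)-G'(\ell)+f'(\ell_+),\qquad \rho_+-\rho=R(\ell_+)-R(\ell)+f(\ell_+).
$$
On $I$ we have $0<G''=O(cR')$ and $0<f'=O(cf)$. Hence $0<\sigma-\sigma_+\le C_1c\,(\rho_+-\rho)$ for a constant $C_1$.

It follows that both kinds of step preserve the bounds on $\sigma$ in (10), and that neither increases $p-\sigma-C_1c\rho$. Thus $p\le1+\sigma+C_1c\rho=O(c\rho)$, which preserves the bound on $p$. It remains to bound $q$.

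*Step 4: the first $J$ left steps.* Fix a large integer $J$. Let $\bar y$ be the mean of the left particles, and put $t=\lambda(\ell-\bar y)$. When $p\le J$ and $\lambda\ell\le2J+1$, Lemma 3(a) and (b) give
$$
\lambda\rho=pt+o(1),\qquad \sigma=p(1-t)+o(1),\qquad \frac qT=pte^{-t}e^{-\lambda\bar y}+o(1). \tag{12}
$$
Since $\sigma>0$, we get $t\le1+o(1)$. One step changes $\lambda\ell$ by $o(1)$. So by induction on the steps, $\lambda y_j\le2j$ and $\lambda\ell\le2p$ as long as $p\le J$. Hence (12) holds throughout this phase.

At a left step $\sigma=o(1)$, so $t=1+o(1)$. By (4) and induction, $\lambda y_i=\eta_i+o(1)$ for $i\le J$, and $\lambda\bar y=\eta_p-1+o(1)$. Since $te^{-t}\le e^{-1}$, throughout this phase
$$
q/T\le pe^{-\eta_p}+o(1)\le e^{-\gamma}+o(1).
$$
Thus (10) persists, and the construction reaches its $J$-th left step.

*Step 5: the remaining right steps.* By (10) and (11), every later right step satisfies
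$$
1=(1+o(1))(\ell_+-\ell)\frac{\sigma}{W(\ell)}\le2\int_\ell^{\ell_+}\Big(\frac1{W(x)}+\frac T{c^2}\Big)dx .
$$
We sum over these steps and use $W'\asymp cW$. Their number is at most
$$
O\Big(\frac1{cW(y_J)}\Big)+\frac{2T}{c}=O(Te^{-\eta_J})+o(T),
$$
where the constant in $O(\cdot)$ does not depend on $J$.

Choose $J$ large in terms of $\delta$, and then $c$ large. Then $q\le(1+\delta/2)e^{-\gamma}T<T-1$ at all times, so (10) never fails. The construction stops with $z\le\ell\le z+c^{-5}$. Since $p=o(T)$, it has used fewer than $(1+\delta)e^{-\gamma}T$ tokens. We place all further tokens at $\ell$. ∎

## C Collapse along the context

### C.1 Proof of Lemma 2

By projecting onto a line and rescaling, we may assume that the $y_j$ are real and that $y_j\in[0,1]$ for $j\le0$.

For $k\ge0$, let $[l_k,r_k]$ be the set of all averages of $(y_j)_{j\le k}$ with weights $w_jb_j$, where $w_j\in[\kappa_j,1]$. (For constant $\kappa_j$, its endpoints are expectiles in the sense of Newey and Powell, 1987.) We have $y_{k+1}\in[l_k,r_k]$. Every average at level $k+1$ is a convex combination of $y_{k+1}$ and an average at level $k$. So the intervals are nested, and it suffices to bound $r_{n_p}-l_{n_p}$.

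*Reduction to extreme choices.* Fix weights that attain $r_{n_p}$ and $l_{n_p}$, and consider the difference of the two resulting averages. With all weights fixed, it is affine in each initial value. So we may move each initial value to $0$ or $1$ without decreasing it.

If only the row $(w_{kj})_j$ varies, the difference is an affine function of $y_k$. So for $k=1,2,\dots,n_p$ in turn, we may change this row to get $y_k\in\{l_{k-1},r_{k-1}\}$, again without decreasing the difference. It suffices to treat sequences of this form. We may assume that both $0$ and $1$ occur as initial values.

Call an index $j$ *upper* if $j\le0$ and $y_j=1$, or if $j\ge1$ and $y_j=r_{j-1}$. Call it *lower* otherwise. By nesting, for $j\le k$ the upper values are at least $r_k$ and the lower values are at most $l_k$.

The endpoint $r_k$ is characterized by $\max_w\sum_{j\le k}w_jb_j(y_j-r_k)=0$. It is therefore attained with $w_j=1$ on upper indices and $w_j=\kappa_j$ on lower ones. The opposite choice attains $l_k$.

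*One step.* Let $U$ and $L$ be the sums of $b_j$ over the upper and the lower indices $j<k$. Let $\hat U$ be the sum of $\kappa_jb_j$ over the upper indices $j<k$, so that $\hat U\le\kappa_kU$.

Suppose that $k$ is upper. Then $r_k=r_{k-1}$, and $l_k$ is the average of $l_{k-1}$ and $r_{k-1}$ with weights $L+\hat U$ and $\kappa_kb_k$. For any $\kappa\le\kappa_k$, the length of the interval is thus multiplied by
$$
\frac{L+\hat U}{L+\hat U+\kappa_kb_k}\le\frac{L+\kappa U}{L+\kappa(U+b_k)}=\exp\Big(-\int_U^{U+b_k}\frac{\kappa\,du}{L+\kappa u}\Big). \tag{13}
$$

*A potential.* Let $\Psi=U^2+2\kappa UL+L^2$. The identity
$$
(1+\kappa)\Psi-2(U+\kappa L)(L+\kappa U)=(1-\kappa)(U-L)^2\ge0
$$
shows that
$$
\frac{\kappa}{L+\kappa U}\ge\frac{\Gamma(\kappa)}2\,\partial_U\log\Psi .
$$
By (13), the product of the length and $\Psi^{\Gamma(\kappa)/2}$ does not increase at an upper index. By symmetry, it does not increase at a lower index either.

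Apply this for $n_i<k\le n_{i+1}$ with $\kappa=\kappa_{n_i+1}$. Since $(U+L)^2/2\le\Psi\le(U+L)^2$, the length is multiplied over this range by at most $(\sqrt2B_{n_i}/B_{n_{i+1}})^{\Gamma(\kappa)}$. Multiplying over $i$ and using $r_0-l_0\le1$ proves the lemma. ∎

### C.2 Proof of Proposition 1

We use the rescaled angles of Section B. For $0\le\tau\le(1-\delta)T/2$, define $v(\tau)$ by
$$
e^{-2v(\tau)}=1-\frac{\delta^2}2-\frac{2(1+\delta)\tau}{T}.
$$
The right side is at least $\delta^2/2$. So $v$ is positive, increasing and bounded by a constant $C(\delta)$, and $v'=(1+\delta)e^{2v}/T$. Put $v_k=v(\log k)$.

Let $q_k$ be one plus the number of $j<k$ with $s_j\ne s_k$. We claim that for every $k\le n$,
$$
H(v_k/\lambda)+\sum_{j<k,\ s_j=s_k}H\big((v_k-v_j)/\lambda\big)>q_k\,H(c-2v_k/\lambda). \tag{14}
$$
After multiplication by $\lambda$, and up to factors $1+o(1)$, the two sides become
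$$
v_k+\sum_{j<k,\ s_j=s_k}(v_k-v_j)\qquad\text{and}\qquad \frac{q_ke^{2v_k}}T .
$$
For $k\le\sqrt T$, the first expression is at least $v_1$ and the second is $o(1)$.

For $k>\sqrt T$, fix $\varepsilon>0$ with $(1+\delta)\int_\varepsilon^1\log(1/x)\,dx>1$. For $\varepsilon k\le j<k$ we have
$$
v_k-v_j=(1+\delta+o(1))\frac{e^{2v_k}}T\log\frac kj .
$$
Since both labels have frequency $\frac12$,
$$
q_k=\big(\tfrac12+o(1)\big)k,\qquad \sum_{\varepsilon k\le j<k,\ s_j=s_k}\log\frac kj=\big(\tfrac12+o(1)\big)k\int_\varepsilon^1\log\frac1x\,dx .
$$
This proves (14).

Let $u_k$ be the displacement of $x_k$ from $\theta_{s_k}$ towards the other center. Suppose that $0\le u_j\le v_j/\lambda$ for all $j<k$.

At $u_k=0$, the force on $x_k$ points strictly towards the other center. At $u_k=v_k/\lambda$, the pull towards $\theta_{s_k}$ is at least the left side of (14), and the opposite pull is at most the right side. So the force points strictly into $[0,v_k/\lambda]$ at both endpoints.

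By induction on $k$, the box $\prod_k[0,v_k/\lambda]$ is forward invariant. It contains the stated initial conditions. The same signs show that $F_{k-1}$ has a local maximum with $u_k\in(0,v_k/\lambda)$. Choosing such maxima successively gives a stable configuration in the box. ∎

### C.3 Proof of Theorem 2

*Upper bound.* A finite admissible configuration can be prolonged by global maxima, so we consider an infinite one. Index the centers as $x_j$ with $-m<j\le0$, and let $\nu$ be the center of the cap. All particles lie in the cap, by Lemma 1. Our bound will increase with $A$, so we let $A$ be the actual total weight.

We use the central projection, a standard device for consensus in a hemisphere. Put
$$
y_j=\frac{x_j}{\langle x_j,\nu\rangle},\qquad b_j=w_{x_j}\langle x_j,\nu\rangle,\qquad w_{kj}=e^{\beta(\langle x_k,x_j\rangle-1)} .
$$
By part 3 of Lemma 1, the $y_k$ satisfy the recursion of Lemma 2. The initial diameter is at most $2\tan(\Delta/2)$.

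If $|y_j-y_k|\le2\tan(g/2)$, then the angle between $x_j$ and $x_k$ is at most $g$, and so $w_{kj}\ge\kappa(g)$. Indeed, the line through $y_j$ and $y_k$ is at distance at least one from the origin. A segment of given length on this line subtends the largest angle when it is centered at the foot of the perpendicular.

Fix $\varepsilon>0$. Define $g_i$ and $\Gamma_i$ by
$$
\tan(g_i/2)=e^{-i\varepsilon}\tan(\Delta/2),\qquad \Gamma_i=\Gamma(\kappa(g_i)).
$$
Let $n_0=0$, and let $n_{i+1}$ be the least index with $B_{n_{i+1}}\ge\sqrt2\,e^{\varepsilon/\Gamma_i}B_{n_i}$.

We claim that the tokens after $n_i$ have angular diameter at most $g_i$. This is clear for $i=0$. Suppose that it holds for all $i<p$. Set $\kappa_j=\kappa(\Delta)$ for $j\le0$. For $j\ge1$ set $\kappa_j=\kappa(g_i)$, where $i<p$ is the largest index with $n_i<j$. Lemma 2 then applies, and it bounds the diameter of $\{y_k:k>n_p\}$ by $2e^{-p\varepsilon}\tan(\Delta/2)$. This proves the claim.

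Let $g_*=\frac1{10}\min(1,\beta^{-1/2})$, and let $p$ be the first index with $g_p\le g_*$. For tokens we have $\cos(\Delta/2)\le b_k\le1$, and $A\cos(\Delta/2)\le B_0\le A$. Hence
$$
\log(n_p+A)\le\log A+O(p+1)+\sum_{i<p}\frac{\varepsilon}{\Gamma_i}, \tag{15}
$$
with a constant depending only on $\Delta_0$.

*Exact coincidence.* Let $k\ge6(n_p+A)$. Both $x_k$ and $x_{k+1}$ are critical points of $F_k$. Suppose that they differ, and apply (3) along the short geodesic between them.

Each token with index in $(n_p,k]$ is within $2g_*$ of every point of this geodesic, so it contributes at most $-\beta/2$. Any other particle $y$ contributes at most $\beta(2t+1)e^{-t}\le2\beta$ per unit weight, where $t=\beta(1-\langle x,y\rangle)$. The second derivative of $F_k$ is therefore at most
$$
-\tfrac\beta2(k-n_p)+2\beta(n_p+A)<0 .
$$
This is impossible when the first derivative vanishes at both ends. So $x_k=x_{k+1}$ for all $k\ge6(n_p+A)$. Together with (15), this bounds $n_*$ independently of $d$, of the centers and of the configuration.

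*Asymptotics.* Take $\varepsilon=c^{-3}$. Then $p=O(c^3\log c)=o(T)$. The numbers $1/\Gamma_i$ decrease with $i$, and $d\log\tan(g/2)=dg/\sin g$. Hence
$$
\sum_{i<p}\frac\varepsilon{\Gamma_i}\le\frac{\varepsilon}{\Gamma_0}+\int_{g_*}^{\Delta}\frac{dg}{\Gamma(\kappa(g))\sin g}\le\frac Tc+O(\log c)+\frac12\int_{1/10}^c\frac{du}{H(u)} .
$$
The middle integral is the time that the solution of (2) takes from $\Delta$ to $g_*$.

By Lemma 3(b), the range $[c-1,c]$ contributes $(1+o(1))T$ to the last integral. By Lemma 3(a) and (b), the rest contributes at most $c/H(c-1)=o(T)$. Thus
$$
\log n_*\le\log A+\big(\tfrac12+o(1)\big)T .
$$

*Lower bound.* Take the stable configuration of Proposition 1 with alternating labels and $n=\lfloor e^{(1-\delta)T/2}\rfloor$. Place it on a great circle of $\mathbb S^{d-1}$.

It is still stable. To see this, write a point near $x_k$ as $\tau x'+x''$, where $x'$ is on the circle, $x''$ is orthogonal to its plane, and $\tau\le1$. The value of $F_{k-1}$ depends only on $\tau x'$. Its derivative in $\tau$ at $x_k$ is $\beta\langle x_k,S(x_k)\rangle$, which is positive by part 3 of Lemma 1. So a local maximum on the circle is a local maximum on the sphere.

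Since $x_{n-1}\ne x_n$, we have $n_*\ge n$. As $\delta$ is arbitrary, the proof is complete. ∎

### C.4 Proof of Theorem 3

Only (ii) remains. We use unscaled angles and the force $G(x)=\sum_yw_yh(y-x)$. Asymptotic notation refers to $\beta\to\infty$, with constants that depend on the centers and their weights.

*Balanced rates.* The origin lies in the convex hull of the centers, and no two centers are antipodal. By Carathéodory's theorem, the origin is interior to a triangle of centers, say $\theta_1\theta_2\theta_3$. This triangle is acute. Below, $\{i,j,k\}=\{1,2,3\}$.

Put $h_{ij}=|h(\theta_i-\theta_j)|$ and $\mu_i=h_{jk}$. If $D_{ij}$ is the length of the chord $\theta_i\theta_j$, then $h_{ij}\asymp e^{-\beta D_{ij}^2/2}$. Acuteness means that $D_{ij}^2+D_{ik}^2>D_{jk}^2$. So there is $\alpha>0$ such that $\zeta=e^{-\alpha\beta}$ satisfies, for large $\beta$,
$$
h_{ij}\le\zeta,\qquad \mu_jh_{ij}\le\zeta\mu_i. \tag{16}
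$$
Let $I_i$ be the arc of radius $\beta^{-2}$ around $\theta_i$. After decreasing $\alpha$, the centers other than $\theta_i$ contribute $O(\zeta)$ to $G$ and $G'$ on $I_i$. For $x\in I_i$ and $y\in I_j$,
$$
|h(y-x)|=(1+o(1))h_{ij},\qquad h'(y-x)=O(\beta h_{ij}).
$$

For $z\in I_1\times I_2\times I_3$, define the rates $p_i(z)=|h(z_j-z_k)|=(1+o(1))\mu_i$. The points $z_j$ and $z_k$ pull $z_i$ in opposite directions, so
$$
p_j(z)\,h(z_j-z_i)+p_k(z)\,h(z_k-z_i)=0. \tag{17}
$$

*The construction.* We proceed in rounds $b=0,1,2,\dots$, and show by induction that $G$ always has exactly one zero in each $I_i$, with $G'<0$ there. Before any token is added this holds, and the zeros are $\theta_i+O(\zeta)$.

Let $z^b$ be the triple of zeros at the start of round $b$. During the round, a parameter $\tau$ runs from $0$ to $2^b$. Whenever $\tau p_i(z^b)$ reaches a positive integer, we place a token at the current zero in $I_i$. Ties are handled in any order.

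Let $M_i$ be the current weight in $I_i$, and let $n_i=\tau p_i(z^b)+O(1)$ be the part added in this round. Throughout round $b$, including at its start,
$$
M_i\asymp1+2^b\mu_i. \tag{18}
$$
In particular, $n_i\le(1-2\varepsilon)M_i$ for a constant $\varepsilon>0$. By (16) and (18), $M_jh_{ij}=O(\zeta M_i)$. Therefore
$$
G'=-(1+o(1))M_i\quad\text{on }I_i. \tag{19}
$$

*The zeros barely move.* Let $\mu=\min_i\mu_i$ and $e_b=C_2\zeta/(1+2^b\mu)$, where $C_2$ is a large constant. Since $\log(1/\mu)=O(\beta)$,
$$
\sum_be_b=O(\beta\zeta)=o(\beta^{-2}).
$$
It therefore suffices to show that after each addition in round $b$, the force has a zero within $e_b$ of each $z_i^b$.

By induction, the tokens added so far in this round lie within $e_b$ of the corresponding points of $z^b$. The particles present at the start of the round exert no net force at $z_i^b$. If the new tokens in $I_j$ and $I_k$ were exactly at $z_j^b$ and $z_k^b$, their net force at $z_i^b$ would be $O(\zeta)$, by (17). Hence
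$$
|G(z_i^b)|\le n_ie_b+O(\zeta)+O(\beta\zeta M_ie_b).
$$
By (18), $\zeta=O(M_ie_b/C_2)$. Choosing first $C_2$ and then $\beta$ large gives $|G(z_i^b)|\le(1-\varepsilon)M_ie_b$. By (19), $G$ has a zero within $e_b$ of $z_i^b$, and it is the only zero in $I_i$. This closes the induction.

Every token is placed at a strict local maximum, so the configuration is stable. By (18), each of the three arcs receives a set of tokens of positive lower density. ∎
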